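# Meek's Conjecture Beyond Chain Graphs: Interval Orders and Confounded Sinks

Claude

*Autonomous unpublished manuscript*

## Abstract

Meek's conjecture says that every inclusion between two graphical independence models can be traversed by single edge additions and Markov equivalences. It holds for Bayesian networks and Lauritzen-Wermuth-Frydenberg (LWF) chain graphs. Sonntag and Peña showed that it fails for multivariate regression (MVR) chain graphs. We study what remains of it in the presence of bidirected edges, using maximal ancestral graphs without undirected edges (MAGs).

We prove that the conjecture holds from any MAG to any MVR chain graph if the intermediate graphs may be MAGs. More generally, let the blocks of the final graph be only partially ordered. This version of the conjecture holds for all final graphs compatible with the order exactly when the order is an interval order. We then prove that no class of MAGs that contains the MVR chain graphs and is closed under subgraphs satisfies the conjecture within the class. Finally, we prove that the conjecture does hold within the class of LWF chain graphs extended by bidirected edges between sinks. This class contains all Bayesian networks, Markov networks and covariance graphs.

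**Keywords:** Chain graphs, multivariate regression interpretation, ancestral graphs, Meek's conjecture, interval orders.

## 1. Introduction

Chain graphs (CGs) combine the directed edges of a directed acyclic graph (DAG) with a symmetric kind of edge. The symmetric edges are usually read in one of three ways: the Lauritzen-Wermuth-Frydenberg (LWF) interpretation [6], the Andersson-Madigan-Perlman (AMP) interpretation [1] or the multivariate regression (MVR) interpretation [4]. In the last of these they are drawn bidirected and can stand for hidden common causes.

Let I(G) be the independence model of a graph G. Meek [9] conjectured that if two DAGs satisfy I(H) ⊆ I(G), then G can be turned into H by adding single edges and passing to Markov equivalent DAGs. Chickering [2] proved this, and it is the reason why greedy equivalence search cannot get stuck while removing edges. Peña, Sonntag and Nielsen [11] extended the theorem to LWF CGs. It is false for AMP CGs [10], and Sonntag and Peña [14] showed that it is false for MVR CGs.

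The last result concerns hidden common causes, so it also bears on causal discovery. The standard graphs there are the maximal ancestral graphs (MAGs) [12], which include the MVR CGs and for which greedy searches have been proposed [3]. Throughout this paper MAGs have no undirected edges, so there is no selection bias. Zhang and Spirtes [16] and Tian [15] gave transformations between MAGs for the case I(G) = I(H).

The example in [14] leaves open whether the obstacle lies in the bidirected edges or in the particular class of graphs. We obtain the following answers.

- Meek's conjecture holds whenever G is a MAG and H is an MVR CG, provided the intermediate graphs may be MAGs. If the blocks of H are only partially ordered, this remains true exactly for the interval orders (Theorem 1).
- No class of MAGs that contains the MVR CGs and is closed under subgraphs satisfies the conjecture within the class (Theorem 5).
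- The conjecture holds within the class of LWF CGs extended by bidirected edges between sinks (Theorem 6). This strictly extends the theorem of [11].

Section 2 fixes the notation. Sections 3, 4 and 5 present the three results, and Section 6 summarizes them. The proofs for Sections 3, 4 and 5 are in Appendices A, B and C.

## 2. Notation

Graphs have a finite node set V and may have directed (→), bidirected (↔) and undirected (−) edges. Unless stated otherwise, two nodes are joined by at most one edge. We write x ∘→ y for an edge that is x → y or x ↔ y.

If x → y, then x is a *parent* of y and y is a *child* of x. The ends of a bidirected edge are *spouses*, and those of an undirected edge are *neighbours*. For a set K, we write pa(K), ch(K) and sp(K) for the parents, children and spouses of its nodes that lie outside K. A node x is an *ancestor* of y, and y a *descendant* of x, if there is a path x → ⋯ → y with at least one edge.

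A set is *anterior* if it contains all parents and neighbours of its nodes. We write ant(x, y) for the smallest anterior set containing x and y, with x and y removed. The subgraph induced by W is G_W.

An *LWF CG* is a graph whose nodes can be placed in a sequence of blocks so that edges within a block are undirected and all other edges point to the later block. An *MVR CG* is defined in the same way, with bidirected edges within the blocks.

A *route* is a sequence of consecutive edges, in which nodes and edges may repeat. A *section* of a route is a maximal undirected subroute, possibly a single node. It is a *collider* if the route has an arrowhead into it on both sides. A route is *open* given Z if every collider section meets Z and no other section does. For disjoint sets we write X ⊥ Y | Z if no route between X and Y is open given Z. The set of these statements is I(G). This is the usual criterion for LWF CGs, MVR CGs and ancestral graphs [8]. Graphs are *Markov equivalent* if they have the same I(G).

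We use three elementary observations.

- Adding an edge can only remove statements from I(G).
- If W is anterior, then I(G_W) consists of the statements of I(G) that lie within W. Indeed, a route that leaves W and returns has a collider section outside W.
- In a graph without undirected edges, let x be adjacent to both a and b, and let a ⊥ b | Z. Then x is a collider on the path a, x, b iff x ∉ Z. We call this the *triple rule*.

A graph is *maximal* if every non-adjacent pair is separated by some set. If H is maximal and I(H) ⊆ I(G), then nodes adjacent in G are adjacent in H.

An *acyclic directed mixed graph* (ADMG) has directed and bidirected edges and no directed cycle. In an ADMG a pair of nodes may carry one edge of each kind. An ADMG is *ancestral* if no node is a spouse of one of its ancestors, and a *MAG* is a maximal ancestral ADMG. Every MVR CG is a MAG. A path is *inducing* if each inner node is a collider and an ancestor of an end of the path.

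A *compositional graphoid* is an independence model closed under symmetry, decomposition, weak union, contraction, intersection and composition. We rely on the following published results.

**(F1)** I(G) is a compositional graphoid for every graph considered here [8, Theorem 1].

**(F2)** Let G be a maximal graph that becomes an LWF CG when its bidirected edges are deleted. The *pairwise statements* x ⊥ y | ant(x, y), for non-adjacent x and y, hold in G. Every compositional graphoid that contains them contains I(G) [8, Section 5]. For MAGs see also [13].

**(F3)** An ancestral graph is maximal iff no inducing path joins two non-adjacent nodes [12].

**(F4)** For an ADMG F, let mag(F) join the pairs that no set separates in F. The edge is x → y if x is an ancestor of y in F, and x ↔ y if neither is an ancestor of the other. Then mag(F) is a MAG with the same independence model and the same ancestor relation as F. This is the construction of [12, Section 4], applied after each bidirected edge is replaced by a hidden common parent.

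**(F5)** The *moral graph* of an LWF CG is obtained by joining any two parents of the same undirected component and then making all edges undirected. In an LWF CG, X ⊥ Y | Z holds iff Z separates X from Y in the moral graph of G_W, where W is the smallest anterior set containing X ∪ Y ∪ Z [6, 8].

**Definition 1. Meek sequence.** A Meek sequence from G to H is a sequence of graphs on the same nodes that starts with G and ends with H. Each step adds one edge or passes to a Markov equivalent graph. A class of graphs *satisfies Meek's conjecture* if, for all members G and H with I(H) ⊆ I(G), there is such a sequence within the class.

Every graph M in the sequence satisfies I(H) ⊆ I(M) ⊆ I(G). The last result we cite is this.

**(F6)** The class of LWF CGs satisfies Meek's conjecture [11].

## 3. Meek's conjecture and interval orders

We begin with what is essentially the counterexample of [14]. Let G have the edges

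A → B ↔ C ↔ J ← I and C → D ← E.

Let H be obtained by changing C → D to C ↔ D and adding B ↔ D and J ↔ D. Then I(H) ⊆ I(G), but no Meek sequence of MVR CGs leads from G to H. There is, however, a Meek sequence of MAGs: add B ↔ D, add J ↔ D, and then change C → D to C ↔ D. The two intermediate graphs are not CGs, because they contain B ↔ C → D ↔ B.

To see how far this remedy goes, we let the blocks of a CG be partially ordered.

**Definition 2. Compatibility.** Let 𝒫 be a finite partially ordered set. A MAG is compatible with 𝒫 if each node x can be given a block b(x) ∈ 𝒫 so that

1. x → y implies b(x) < b(y), and
2. x ↔ y implies that b(x) and b(y) are equal or incomparable.

Blocks may be empty. The MAGs compatible with a total order are the MVR CGs, while every MAG is compatible with its own ancestor relation.

**Definition 3. Interval order [5].** 𝒫 is an interval order if α₁ < β₁ and α₂ < β₂ together imply α₁ < β₂ or α₂ < β₁.

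Equivalently, the elements can be represented by intervals so that α < β means that α ends before β begins. Compatibility with an interval order thus has a temporal reading. Each variable occupies a period of time, a cause ends before its effect begins, and confounded variables overlap.

**Theorem 1.** *For a finite partially ordered set 𝒫 the following are equivalent.*

*(a) 𝒫 is an interval order.*

*(b) For every MAG H compatible with 𝒫 and every MAG G with I(H) ⊆ I(G), there is a Meek sequence of MAGs from G to H.*

*(c) Statement (b) holds whenever G is an MVR CG.*

In (b) the graph G need not respect 𝒫. It can represent any DAG with hidden variables. The proof is constructive and uses O(|V|³) equivalence steps. Each of these can be broken into changes of a single edge end [15, 16].

**Corollary 2.** *Let G be a MAG and H an MVR CG. Then I(H) ⊆ I(G) iff there is a Meek sequence of MAGs from G to H.*

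A distribution is *Markovian* with respect to G if it satisfies every statement in I(G). By considering the last edge addition in a Meek sequence, we obtain a criterion for when hidden variables allow a strictly simpler model than a given Bayesian network or MVR CG. It assumes nothing about faithfulness.

**Corollary 3.** *Let p be Markovian with respect to a MAG H that is compatible with an interval order. The following are equivalent.*

1. *p is Markovian with respect to some MAG G with I(H) ⊊ I(G).*
2. *p is Markovian with respect to a MAG obtained by deleting one edge from a MAG Markov equivalent to H.*

The necessity of interval orders comes from an example with the eight nodes pᵢ, uᵢ, vᵢ, yᵢ for i = 1, 2. Let G₀ be the MVR CG with the edges

p₁ ↔ u₁ ↔ u₂ ↔ p₂, uᵢ → vᵢ and uᵢ → yᵢ.

Put L₁ = {p₁, v₁, u₂} and L₂ = {p₂, v₂, u₁}. Take the complete graph in which each node of Lᵢ is a parent of yᵢ and all other edges are bidirected. Let H₀ be this graph without the seven edges

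p₁p₂, p₁u₂, p₁v₂, p₂u₁, p₂v₁, y₁v₂, y₂v₁.

**Proposition 4.** *H₀ is a MAG and I(H₀) ⊆ I(G₀), but there is no Meek sequence of MAGs from G₀ to H₀.*

## 4. Classes that contain the MVR chain graphs

A search that removes edges repeatedly needs the conjecture to hold within one class. It fails within the MVR CGs by [14] and within the MAGs by Proposition 4. In view of Theorem 1, one might hope for a class between the two, such as the MAGs compatible with interval orders.

We take classes to be closed under renaming of nodes. A class of MAGs is *closed under subgraphs* if it contains every MAG obtained from a member by deleting nodes and edges.

**Theorem 5.** *No class of MAGs that contains all MVR CGs and is closed under subgraphs satisfies Meek's conjecture.*

The proof turns the example of [14] into a tool. A class that satisfies the conjecture must contain an intermediate graph for every pair of that kind, and such a graph is not a CG. Three applications of this argument force H₀ into the class.

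## 5. Chain graphs with confounded sinks

In both counterexamples above, some end of a bidirected edge has a child. Excluding this restores the conjecture, even when undirected edges are allowed elsewhere.

**Definition 4. Sink-confounded CG.** A graph G is a sink-confounded CG (SCG) if its nodes can be split into sets C and A so that

1. G_C is an LWF CG,
2. every edge within A is bidirected, and
3. every edge between C and A is directed into A.

With A = ∅ we obtain the LWF CGs, and hence all DAGs and undirected graphs. With C = ∅ we obtain the covariance graphs. SCGs represent strictly more independence models than LWF CGs, since a bidirected path on four nodes has no LWF equivalent [14].

**Theorem 6.** *The class of SCGs satisfies Meek's conjecture.*

**Corollary 7.** *Let p be any distribution. Start from an SCG with respect to which p is Markovian, such as a complete DAG. As long as possible, delete an edge from some Markov equivalent SCG so that p stays Markovian. The final graph H is inclusion optimal among SCGs: p is not Markovian with respect to any SCG G with I(H) ⊊ I(G).*

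Indeed, for such a G the last addition in a Meek sequence from G to H would provide a further deletion.

## 6. Summary and conclusion

Table 1 places the results next to the earlier ones.

| G | H | Intermediate graphs | Does a sequence always exist? |
|---|---|---|---|
| DAG | DAG | DAGs | Yes [2] |
| LWF CG | LWF CG | LWF CGs | Yes [11] |
| AMP CG | AMP CG | AMP CGs | No [10] |
| MVR CG | MVR CG | MVR CGs | No [14] |
| MAG | MVR CG | MAGs | Yes (Corollary 2) |
| MAG | MAG compatible with 𝒫 | MAGs | Iff 𝒫 is an interval order (Theorem 1) |
| in 𝒞 | in 𝒞 | in 𝒞 | No (Theorem 5) |
| SCG | SCG | SCGs | Yes (Theorem 6) |

Table 1: Meek sequences from G to H when I(H) ⊆ I(G). Here 𝒞 is any class of MAGs that contains the MVR CGs and is closed under subgraphs.

Every inclusion between MVR CGs can thus be traversed one edge at a time through MAGs. The intermediate graphs cannot be absorbed into a subgraph-closed class of MAGs that itself satisfies the conjecture. A class that does satisfy it is obtained by confining confounding to sinks. We have not treated the AMP interpretation or the running time of the search in Corollary 7.

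## Appendix A: Lemmas and proofs for Section 3

The proof borrows two devices from Chickering [2]: adding edges until a given edge can be changed without affecting the model, and removing common sinks. Where he reverses an edge, we exchange directed and bidirected edges.

**Lemma 8.** *Suppose an ancestral graph has an inducing path between a and b with at least one inner node. Then neither of a and b is an ancestor of the other, and each has both a parent and a spouse.*

*Proof.* Let k and l be the inner nodes next to a and b. Since a ∘→ k, the node k is not an ancestor of a, so it is an ancestor of b. Likewise l is an ancestor of a and not of b. Hence a is not an ancestor of b, and therefore the first edge is a ↔ k. The argument for b is symmetric. □

**Lemma 9.** *If G and H are MAGs on the same nodes and G is a subgraph of H, then the missing edges can be added one at a time so that every intermediate graph is a MAG.*

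*Proof.* Assume G ≠ H. It suffices to find an edge e of H, not in G, such that H − e is maximal. Deleting e preserves separations, so only the ends a and b of e need checking.

If e can be chosen directed, Lemma 8 applied to H shows that H − e has no inducing path between a and b.

Otherwise G and H have the same ancestor relation. Let An(e) consist of the ends of e and their ancestors, and choose e with An(e) smallest. Suppose H − e has an inducing path between a and b. Since G is maximal, some edge e′ of this path is not in G. Both ends of e′ lie in An(e), and one of a and b, say a, is not an end of e′. Because a ↔ b, the node a is not an ancestor of any node in An(e). Hence An(e′) ⊆ An(e) ∖ {a}, a contradiction. □

The next lemma is an ADMG version of the edge replacements of [15, 16].

**Lemma 10.** *Let two ADMGs differ only in the edge e between u and v, which is u → v in one and u ↔ v in the other. Suppose that no other edge joins u and v. Suppose also that, for all w ≠ v, w → u implies w → v and w ↔ u implies w ↔ v. Then the two graphs are Markov equivalent.*

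*Proof.* In either graph, take a shortest route between two given nodes that is open given Z.

The route does not go from v to u and straight back. If v ∈ Z, both of these visits to v would be colliders, and if v ∉ Z neither would be. As e has an arrowhead at v, deleting the detour would leave an open route in both cases.

Nor does the route pass through u using e and an edge w ∘→ u with w ≠ v. These two edges could be replaced by w ∘→ v without changing the edge ends at w and v.

So at every visit to u that uses e, either the route ends or its other edge points out of u. The visit is a non-collider in both graphs, and the route is open in both. □

Let G be a MAG with an edge u ∘→ v. Let G⁺ be obtained by adding, where absent, w → v for every parent w of u and w ↔ v for every spouse w ≠ u, v of u. Let G* be G⁺ with the edge u ∘→ v changed to the other kind. We call mag(G*) the *flip* of G at this edge. The flip is *admissible* if

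- G⁺ and G* have no directed cycles, and
- no bidirected edge of G joins a node to one of its ancestors in G⁺.

**Lemma 11.** *For an admissible flip there is a Meek sequence of MAGs from G to mag(G\*) in which all graphs but the last are subgraphs of mag(G⁺). A statement x ⊥ y | Z of G still holds after the flip in each of these cases:*

1. *the edge is u → v and u ∉ Z;*
2. *the edge is u ↔ v and u ∈ Z;*
3. *v is childless and v ∉ Z ∪ {x, y}.*

*Proof.* By admissibility and (F4), G is a subgraph of mag(G⁺). Lemma 9 leads from G to mag(G⁺), which is equivalent to mag(G*) by Lemma 10.

Now consider an open route between x and y in G⁺. In cases 1 and 2, replace each new edge w ∘→ v by w ∘→ u ∘→ v. The edge ends at w and v are unchanged. The new visit to u is a non-collider outside Z in case 1 and a collider in Z in case 2. So we obtain an open route in G. In case 3 an open route cannot visit v, so it already lies in G. □

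The separation (1) below has the form of the local Markov property studied in [7].

**Lemma 12.** *Let F be a MAG, and let P and N be disjoint node sets such that every node of N is childless. Let F + z be F with a new childless node z that has parents P and spouses N. Then F + z is a MAG. If F′ is a MAG equivalent to F in which the nodes of N are also childless, then F′ + z is equivalent to F + z.*

*Proof.* No spouse of z is an ancestor of z, so F + z is ancestral. Let Q be the set of nodes of F outside P ∪ N. A route from z to Q first visits either a node of P as a non-collider or a node of N as a collider. Hence

z ⊥ Q | P. (1)

Together with I(F) ⊆ I(F + z), this shows that F + z is maximal.

The pairwise statements of F + z that do not involve z lie in I(F) = I(F′), so they hold in F′ + z. For x ∈ Q, the set ant(z, x) contains P and avoids N. So the remaining pairwise statements follow from (1), which also holds in F′ + z. By (F1) and (F2), I(F + z) ⊆ I(F′ + z). The converse is symmetric. □

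**Lemma 13.** *A non-empty MAG compatible with an interval order has a childless node whose spouses are all childless.*

*Proof.* By Definition 3, the sets D(x) = {α : α < b(x)} are nested. Choose z with D(z) largest. If x has a child y, then b(x) ∈ D(y) ⊆ D(z). So x is neither z nor a spouse of z. □

**Proof of Theorem 1, (a) ⇒ (b).** We show by induction on |V| that there is a Meek sequence with an additional property: every node that is childless in both G and H stays childless throughout. This is trivial for one node.

Let A be the set of childless nodes of H, and let z ∈ A be given by Lemma 13. Then, in H,

every edge between z and a node of A is bidirected, and every other edge at z is directed into z. (2)

We modify G in three steps, keeping the name G and the inclusion I(H) ⊆ I(G). By (F1) and (F2), the inclusion is kept as long as the pairwise statements of H hold in G. Their conditioning sets contain no node of A.

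*Step 1: make the nodes of A childless in G.* Suppose u ∈ A has a child in G. Let v be its first child in a topological order, and flip u → v.

The graphs G and G⁺ have the same ancestor relation, so the flip is admissible. It preserves the pairwise statements of H by case 1 of Lemma 11. No new ancestor relation appears, so childless nodes stay childless along the sequence of Lemma 11. By the choice of v, the node u is no longer an ancestor of v. The ancestor relation thus shrinks strictly, and repeating the step makes all nodes of A childless.

*Step 2: remove the spouses of z outside A.* Suppose z has such a spouse in G. Let c be the first one in a topological order, and flip c ↔ z.

Since z is childless, no directed cycle arises. The only new ancestor relations in G⁺ make the ancestors of c into ancestors of z. None of these nodes is a spouse of z in G, by the choice of c and because the nodes of A are childless. So the flip is admissible. No directed edge out of A is created, so the nodes of A stay childless.

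The nodes c and z are adjacent in H, and by (2) the edge there is c → z. Hence every pairwise statement of H that involves z has c in its conditioning set, and case 2 of Lemma 11 preserves it. Case 3 preserves the others. The flip makes c a new ancestor of z, so the step can be repeated only finitely often.

*Step 3: induction.* The parents of z in G now lie outside A, and its spouses lie in A. By (2), every edge of G at z is an edge of H.

Let G − z and H − z be the graphs with z deleted. They are MAGs by (F3). Since z is childless in both G and H, we have I(H − z) ⊆ I(G − z). Also, H − z is compatible with 𝒫.

By induction there is a Meek sequence from G − z to H − z in which the nodes of A ∖ {z} stay childless. Attach z to each graph in it, with the edges that z has in G. By Lemma 12 this gives a Meek sequence of MAGs from G to a subgraph of H. Lemma 9 completes the sequence. The nodes of A are childless throughout this step, so the additional property holds.

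Steps 1 and 2 use O(|V|²) flips for each removed node, so there are O(|V|³) equivalence steps in total. □

**Proof of Proposition 4.** Throughout, {i, j} = {1, 2}. The graph H₀ is ancestral. Each of its non-adjacent pairs contains a parentless node, so it is maximal by Lemma 8 and (F3). Its pairwise statements are

p₁ ⊥ p₂ | ∅, pᵢ ⊥ uⱼ | ∅, pᵢ ⊥ vⱼ | ∅ and yᵢ ⊥ vⱼ | Lᵢ.

In G₀ the marginal statements hold because every route between the two nodes has a collider. The last statement holds because the only edge at vⱼ comes from its parent uⱼ ∈ Lᵢ. Hence I(H₀) ⊆ I(G₀).

Call u₁v₂, u₂v₁ and v₁v₂ the *critical pairs*. None of them is adjacent in G₀, and all are adjacent in H₀. Let M be any MAG with I(H₀) ⊆ I(M) ⊆ I(G₀). It suffices to show that none or all of the critical pairs are adjacent in M, because a step of a Meek sequence creates at most one adjacency.

The graph M has all adjacencies of G₀. Apply the triple rule to pᵢ ⊥ uⱼ | ∅ and pᵢ ⊥ vⱼ | ∅. It shows that M contains u₁ ↔ u₂, and that any edge between uᵢ and vⱼ has an arrowhead at uᵢ. We need two further observations.

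(i) *If uⱼ and vᵢ are not adjacent in M, then M contains uᵢ → vᵢ.* A set that separates them in M does so in G₀ and therefore contains uᵢ. By the triple rule, uᵢ is a non-collider on uⱼ, uᵢ, vᵢ.

(ii) *If M contains uᵢ → vᵢ, then uᵢ and vⱼ are not adjacent, and there is no edge vⱼ ∘→ vᵢ.* Recall that uᵢ ∉ Lᵢ and vᵢ ∈ Lᵢ. If uᵢ and vⱼ were adjacent, then either the path vⱼ, uᵢ, yᵢ or the route vⱼ, uᵢ, vᵢ, uᵢ, yᵢ would be open given Lᵢ. If vⱼ ∘→ vᵢ, then the path vⱼ, vᵢ, uᵢ, yᵢ would be open given Lᵢ. Both contradict yᵢ ⊥ vⱼ | Lᵢ.

Suppose that one of u₁v₂ and u₂v₁ is non-adjacent. By (i) and (ii) both are, and M contains u₁ → v₁ and u₂ → v₂. By (ii), an edge between v₁ and v₂ could have no arrowhead. So no critical pair is adjacent.

Suppose instead that both are adjacent but v₁ and v₂ are not. A set separating v₁ and v₂ in M does so in G₀, so it contains some uᵢ. Then uᵢ is a non-collider on vⱼ, uᵢ, vᵢ, which forces uᵢ → vᵢ. This contradicts (ii). □

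**Proof of Theorem 1, remaining implications.** Clearly (b) implies (c). If (a) fails, there are α₁ < β₁ and α₂ < β₂ with neither α₁ < β₂ nor α₂ < β₁. By transitivity the four elements are distinct and no other two of them are comparable. Placing Lᵢ in block αᵢ and yᵢ in block βᵢ makes H₀ compatible with 𝒫. So (c) fails by Proposition 4. □

## Appendix B: Lemmas and proofs for Section 4

Let 𝒞 be a class of MAGs that is closed under subgraphs and satisfies Meek's conjecture.

Take disjoint finite sets L₁, L₂ and R, and join all nodes of X = L₁ ∪ L₂ ∪ R by bidirected edges. Add two nodes y₁ and y₂, each in one of three states:

- *flat*: yᵢ is a spouse of every node of X;
- *mixed*: yᵢ has the parents Lᵢ and is a spouse of every other node of X;
- *pure*: yᵢ has the parents Lᵢ and no other edges.

Join y₁ ↔ y₂ unless one of them is pure. The resulting graph has *type* (s, t) if y₁ is in state s and y₂ in state t. All these graphs are ancestral. They are maximal by Lemma 8, since each non-adjacent pair contains a node without spouses.

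**Lemma 14.** *If 𝒞 contains all graphs of types (flat, t) and (pure, t), then it contains all graphs of type (mixed, t).*

*Proof.* Fix the desired graph of type (mixed, t), and enlarge each of L₁, L₂ and R by one node. Call the enlarged graph K and its nodes the *core*.

*Two graphs in 𝒞.* For each core node x we add a node x°. It is placed in one of the three sets, and only the edges listed below are kept.

| x | Set containing x° | Edges kept at x° |
|---|---|---|
| x ∈ L₁ | L₁ | to x and to y₁ |
| x ∈ L₂ ∪ R | R | to x |
| x = yᵢ | Lᵢ | to yᵢ |

Let H and G be the graphs obtained in this way from types (flat, t) and (pure, t). In each of them, no node other than y₂ has both a parent and a spouse. So they are maximal by Lemma 8 and belong to 𝒞. From here on, L₁, L₂, R and X refer to core nodes only.

Each x° is parentless. Therefore, in both G and H,

x° ⊥ w | ∅ holds unless x° or one of its spouses equals w or is an ancestor of w. (3)

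*The inclusion I(H) ⊆ I(G).* The graphs differ only in edges at the childless node y₁. So the pairwise statements of H that do not involve y₁ hold in G. The others are of two kinds. The statements x° ⊥ y₁ | ∅ for x ∈ L₂ ∪ R ∪ {y₂} hold in G by (3). If y₂ is pure, there is also y₁ ⊥ y₂ | pa(y₂), which holds because all edges at y₂ come from its parents.

*An intermediate graph.* Take a Meek sequence from G to H in 𝒞. It contains an edge addition, since H has more adjacencies than G. Let M be the graph just before the last addition. Then M has all adjacencies of H except one. The missing pair is also non-adjacent in G, so it is y₁b for a core node b ∈ L₂ ∪ R ∪ {y₂}.

We claim that M agrees with K on the core, apart from this missing edge. Let x and w be core nodes that are adjacent in M.

- Suppose their edge in K has an arrowhead at x. Then x is not an ancestor of w in H, and w ≠ y₁ if x ∈ L₁. By (3), x° ⊥ w | ∅ holds in H and hence in M. The triple rule gives x° ∘→ x and w ∘→ x in M. In particular, M contains x° ∘→ x for all x ∈ X.
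- Suppose their edge in K is x → y₂. The nodes x° and y₂ are non-adjacent in M. A set separating them in M does so in G, and hence contains x. So x is a non-collider on x°, x, y₂, and M contains x → y₂.
- Suppose their edge in K is x → y₁. A set separating b and y₁ in M does so in G, which contains b ↔ x → y₁. So it contains x, and x is a non-collider on b, x, y₁ in M. The first case gives b ∘→ x, so M contains x → y₁.

This proves the claim.

If b ∈ L₂ ∪ R, the desired graph is obtained from M by deleting b and all other surplus nodes. If b = y₂ and t is flat, we delete y₂ and use the extra node of R in its place. If b = y₂ and t is mixed, take l₁ ∈ L₁ and l₂ ∈ L₂. Then y₁ ↔ l₂ ↔ l₁ ↔ y₂ is an inducing path in M between non-adjacent nodes, which is impossible. Finally, if t is pure, then y₁ and y₂ are non-adjacent in H, so b ≠ y₂. □

**Proof of Theorem 5.** Suppose that 𝒞 also contains all MVR CGs. A graph of the above form with no mixed node is an MVR CG. By Lemma 14, 𝒞 contains all graphs of types (mixed, flat) and (mixed, pure). By the same lemma with y₁ and y₂ exchanged, it contains all graphs of type (mixed, mixed).

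The MAG H₀ is a subgraph of such a graph, so H₀ ∈ 𝒞. Since G₀ is an MVR CG, also G₀ ∈ 𝒞. This contradicts Proposition 4. □

## Appendix C: Lemmas and proofs for Section 5

A *layering* of an SCG is a sequence C₁, …, Cₘ, A, where (C, A) is a split as in Definition 4 and C₁, …, Cₘ are blocks for the LWF CG G_C. For non-adjacent x and y, the *basic statement* is

x ⊥ y | (C₁ ∪ ⋯ ∪ Cₖ) ∖ {x, y}.

Here k = m if x or y lies in A. Otherwise Cₖ is the later of their two blocks.

**Lemma 15.** *The basic statements of a layering of an SCG G hold in G, so G is maximal. Every compositional graphoid containing them contains I(G).*

*Proof.* Let y be in the later layer, or in the same layer as x. If y ∈ C, the statement holds by (F5), since C is anterior. If y ∈ A, a route from y to x first visits either a conditioned parent, in a non-collider section, or an unconditioned spouse, as a collider. So the route is not open.

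For the second claim we derive the pairwise statements and apply (F2). If y ∈ Cₖ, intersection shows that y is independent of the rest of C₁ ∪ ⋯ ∪ Cₖ given its parents and neighbours. If y ∈ A, it gives y ⊥ C ∖ pa(y) | pa(y). If x ∈ A as well, contraction extends this to y ⊥ {x} ∪ (C ∖ pa(y)) | pa(y). In each case, weak union and decomposition yield x ⊥ y | ant(x, y). □

The next lemma plays the role of the feasible splits and mergings discussed in [14].

**Lemma 16.** *Let G be an SCG with split (C, A). Let K ⊆ A, P = pa(K) and N = sp(K). Suppose that K ∪ N is complete and that every node of P is a parent of every node of K ∪ N. Obtain G′ by making the edges within K undirected and directing the edges between K and N into N. Then G′ is an SCG with split (C ∪ K, A ∖ K), and it is equivalent to G.*

*Proof.* A layering of G gives one of G′ by inserting K as the last block before A ∖ K. Put Q = V ∖ (K ∪ N ∪ P). In both graphs

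K ⊥ Q | P, (4)

because a route can leave K only through a non-collider section meeting P or through a collider in N.

By Lemma 15 it suffices to show that, given (4), the two lists of basic statements imply each other in a compositional graphoid. The statements for pairs within C are identical. Those for pairs with a node in K follow from (4).

Each remaining pair consists of non-adjacent nodes a ∈ A ∖ K and x ∉ K. With Z = C ∖ {x}, its two statements are a ⊥ x | Z and a ⊥ x | Z ∪ K.

If x ∈ P, then a ∈ Q, and (4) gives a ⊥ K | Z ∪ {x}. The two statements are then equivalent by contraction and intersection.

If x ∉ P, then P ⊆ Z. Since N is complete, some q ∈ {a, x} lies in Q, and (4) gives q ⊥ K | Z. The two statements are then equivalent by composition and contraction. □

**Proof of Theorem 6.** Let G and H be SCGs with I(H) ⊆ I(G). Fix a layering C′₁, …, C′ₘ, A′ of H, and put C′ = V ∖ A′. We modify G by Meek sequences of SCGs and write (C, A) for its current split. By Lemma 15, the inclusion is preserved as long as the basic statements of H hold in G. Subgraphs of SCGs are SCGs, so the edges added below can be added one at a time.

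*Step 1: achieve A ⊆ A′.* Suppose A meets C′. Let C′ₖ be the first block that it meets, and choose u ∈ A ∩ C′ₖ. Add all missing directed edges from pa(u) to sp(u) and all missing bidirected edges within sp(u).

For a basic statement x ⊥ y | Z of H, the set Z ∪ {x, y} either avoids A or contains u. If it avoids A, an open route avoids A and uses no new edge. Otherwise, replace each new edge w ∘→ n on an open route by w ∘→ u ↔ n. If u ∈ Z, this gives an open route in the old graph. If u is an end, say u = x, the part after the last visit to u is such a route. So the statement is preserved.

Lemma 16 with K = {u} now moves u from A to C. Repeat until A ⊆ A′, that is, until C′ ⊆ C.

*Step 2: make C′ anterior, with G_{C′} = H_{C′}.* Let W ⊆ C be the smallest anterior set of G containing C′. In the moral graph of G_W, let B₁, …, Bᵣ be the connected components of the subgraph induced by W ∖ C′. Let Pⱼ be the set of nodes of C′ adjacent to Bⱼ in that moral graph.

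Define an LWF CG F on W as follows. It equals H on C′, each Bⱼ is complete and undirected, and every node of Pⱼ is a parent of every node of Bⱼ. Use the blocks C′₁, …, C′ₘ, W ∖ C′ for F. Its basic statements within C′ are basic statements of H. The others concern pairs that are non-adjacent in the moral graph of G_W, and they condition on all the rest of W. Hence I(F) ⊆ I(G_W).

By (F6) there is a Meek sequence of LWF CGs from G_W to F. Restore the rest of G to each graph in it. The results are SCGs, because all edges leaving W point away from W. Equivalence steps remain equivalence steps by Lemma 15: for layerings that begin with W and agree afterwards, the basic statements of pairs not within W are identical. Call the final graph G′.

The basic statements of H within C′ hold in G′. Each other one has the form a ⊥ x | C′ ∖ {x} with a ∈ A′. To check it, replace every bidirected edge of G and G′ by a new common parent of its two ends. This gives two LWF CGs with the same separations on V as G and G′.

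Let U be the smallest anterior set containing C′ ∪ {a, x} in the first of these CGs. It contains W and is also anterior in the second. Compare the two moral graphs on U. An edge that occurs only in the second lies within C′ or within some Bⱼ ∪ Pⱼ. A path from a to x that avoids C′ ∖ {x} uses no edge within C′. Any other new edge on it can be replaced by a path of the first moral graph with inner nodes in Bⱼ.

So separation in the first moral graph implies separation in the second. It then also holds in the moral graph of any smaller anterior set containing C′ ∪ {a, x}. By (F5) the statement holds in G′. We rename G′ as G.

*Step 3: achieve A = A′.* Suppose C ≠ C′. Since C′ is anterior, some undirected component K ⊆ C ∖ C′ has no children in C. Put P = pa(K) and N = ch(K) ⊆ A. Add all missing

- undirected edges within K,
- directed edges from P to K ∪ N and from K to N, and
- bidirected edges within N.

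The conditioning set of a basic statement of H lies in C′ and so avoids K. On an open route, every section in K is therefore a non-collider. Each new edge can be replaced by an old route that runs through K along undirected edges and has the same edge ends outside K. For example, p → n becomes p → k − ⋯ − k′ → n, and n ↔ n′ becomes n ← k − ⋯ − k′ → n′. These replacements only lengthen existing sections in K or create non-collider sections in K. So the route stays open, and the basic statements of H are preserved.

Lemma 16, read from G′ to G, now moves K from C to A. The set C′ stays anterior and G_{C′} is unchanged. Repeat until C = C′.

Now G and H have the same split and agree on C′. Every other edge of G joins nodes that are adjacent in H, and the split determines its kind. So G is a subgraph of H, and adding the remaining edges completes the sequence. □
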